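# Limits of PDE Identification with Quadratic Dictionaries of Odd Order: An Onsager-Type Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees for identifying a partial differential equation (PDE) from one trajectory can be extended. The dictionary consists of the monomials of degree at most two in $u,\partial_xu,\dots,\partial_x^Pu$, where $P\ge3$ is odd and $u$ is periodic in $x$. Is it enough that the trajectory is a classical solution with bounded features? We show that it is not, even without noise.

Take a smooth function and an equation containing $(\partial_x^Pu)^2$. Suppose that the dispersion does not vanish along the function, and that the residual is small and has the strict sign of the coefficient of $(\partial_x^Pu)^2$. Then any finite set of complete snapshots of the function is reproduced exactly by a classical solution of that equation. The features are bounded independently of the number of snapshots, and $\partial_x^Pu$ can be placed in $L^r_tC^s_x$ for any $r\geq1$ and $s<1/r$. For $1<r\le3$ this exponent cannot be raised, and $r=3$ gives Onsager's exponent $1/3$.

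We then impose mutual incoherence, a minimal eigenvalue condition, and an $\alpha$-Hölder bound on $\partial_x^Pu$ with $0\le\alpha<1/12$. From $N$ snapshots, every estimator has worst-case error at least of order $N^{-2\alpha/(P(1-6\alpha))}$. For $\alpha>0$ and fine spatial grids, an $\ell_1$-regularized estimator attains $N^{-2\alpha/P}$.

## 1 Introduction

In PDE identification, one observes a single solution on a grid and selects the terms of its equation from a dictionary. He, Huo, Kang, Mei and Suh [1] analyzed this problem for the dictionary of all monomials of degree at most two in $u,\dots,\partial_x^Pu$; see also [2]. They combined local polynomial smoothing with $\ell_1$-regularized least squares. Under mutual incoherence and a minimal eigenvalue condition, they obtained an error of order $N^{-2/7}$, up to a logarithm, from $N$ time samples.

Their bias estimates use more derivatives than the model contains, including three in time. The model itself only requires $u_t$ and $\partial_x^Pu$ to be continuous. We ask whether some estimator has a uniform guarantee under this weaker requirement, and what is gained from a little more smoothness.

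Other work relaxes the assumptions in different directions. Messenger and Bortz [3] proved consistency of weak-form identification for nonsmooth solutions, with features of the form $\partial_x^jg(u)$. Products of derivatives are generally not of that form, and they remain a reason for using strong-form dictionaries [4]. Boullé, Halikias, Otto and Townsend [5] characterized identifiability from one exact, fully observed experiment by linear independence of the features. Our obstruction concerns what a solution can do between observation times.

From the point of view of analysis, our main contribution is a flexibility theorem for *classical* solutions of fully nonlinear quadratic equations of odd order $P\ge3$ (Theorem 3.1). It applies to every such equation, near any smooth function with nonvanishing dispersion and a small residual of the appropriate sign. Its regularity exponent is sharp in $L^r_tC^s_x$ for $1<r\le3$ (Theorem 3.2).

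From the point of view of statistics, it yields a lower bound for all estimators under the incoherence and eigenvalue conditions of [1]. The bound holds without noise and at any spatial resolution. On fine spatial grids, its exponent is sharp to first order in the Hölder exponent (Theorem 3.3).

Several earlier results show that differential equations can have unexpectedly many solutions. Rubel [6] and Buck [7] built special equations whose solutions approximate all continuous functions, with no bound on derivatives. The theory of implicit equations [8] produces almost-everywhere solutions, whose top derivatives are in general discontinuous. Christ [9] proved nonuniqueness for very rough generalized solutions of a semilinear dispersive equation. In contrast, fully nonlinear equations of Korteweg–de Vries (KdV) type are locally well posed in high-order Sobolev spaces under structural conditions [10]. We know of no earlier flexibility theorem for their classical solutions.

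The method is convex integration, which goes back to Nash [11] and Kuiper [12]. We use the smoothing step of [13]. The idea of concentrating errors on short time intervals comes from Isett [14] and Cheskidov and Luo [15]. The sharpness proof is the commutator argument of Constantin, E and Titi [16].

Two difficulties are specific to our setting. First, there is one equation for one unknown, and $\partial_x^Pu$ must remain continuous. We use nonlinear traveling waves as corrugations, with time frequency equal to the $P$-th power of the space frequency. Second, the sharp exponent requires the error of a step to be essentially the ratio of the old frequency to the new one. We achieve this by solving the nonlinear dispersion relation on small cells, and by activating overlapping cells at different times.

Section 2 describes the model and an estimator. Section 3 states the assumptions and the main results, and Section 4 applies them to specific equations. Section 5 concludes. The proofs of the theorems are in the Appendix.

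## 2 Model and Method for PDE Identification

Throughout, $P\ge3$ is odd, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\mathbb T\times[0,1]$. Write $Ju=(u,\partial_xu,\dots,\partial_x^Pu)$. The *features* $f_1,\dots,f_K$ are the monomials of degree at most two in $Ju$. The model is
$$u_t=F(Ju):=\sum_{j=1}^K\beta_jf_j(Ju).\tag{1}$$
A *classical solution* has $u_t$ and $Ju$ continuous on $\Omega$ and satisfies (1) at every point. No boundary condition is imposed in the theory of [1], so our periodic examples belong to that model as well.

The data are
$$U_i^n=u(X_i,t_n)+\nu_i^n,\qquad X_i=2\pi i/M,\quad t_n=n/N,$$
for $0\le i<M$ and $0\le n<N$. The $\nu_i^n$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma=0$ is allowed.

For $0\le s\le1$, let $[g]_s=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^s$. For a bounded function $z$ on $\Omega$, the statement $z\in L^r_tC^s_x$ means $\int_0^1[z(\cdot,t)]_s^r\,dt<\infty$. The inner product $\langle\cdot,\cdot\rangle$ uses the probability measure $dx\,dt/2\pi$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

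### 2.1 Residual and Dispersion

Let $b$ be the coefficient of $(\partial_x^Pu)^2$ in (1). For a smooth function $\phi$, define the *residual* and the *dispersion coefficient* by
$$d[\phi]=\phi_t-F(J\phi),\qquad a[\phi]=\frac{\partial F}{\partial(\partial_x^Pu)}(J\phi).$$
If only the top derivative changes, by an amount $z$, then $F$ changes by $a[\phi]z+bz^2$. An oscillation with mean zero therefore shifts the mean of $F$ in the direction of $b$.

### 2.2 An $\ell_1$-regularized Estimator

For the upper bound we combine the penalty of [1] with test functions, as in [3]. Let $\mathcal K$ be a smooth probability density supported in $[-1,1]$. Let $\mathcal K_w$ be its periodized rescaling with bandwidth $w=M^{-1/(2P+3)}$, and set
$$\widehat u_n(x)=\frac{2\pi}M\sum_iU_i^n\,\mathcal K_w(x-X_i).$$
Given finitely many orthonormal functions $\psi_l\in C_c^\infty(\mathbb T\times(0,1))$, define
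$$\widehat H_{lj}=\frac1{2\pi N}\sum_n\int\psi_l(x,t_n)f_j(J\widehat u_n)\,dx,\qquad \widehat y_l=-\frac1{2\pi N}\sum_n\int\partial_t\psi_l(x,t_n)\,\widehat u_n\,dx .$$
The estimator is
$$\widehat{\boldsymbol\beta}^\lambda=\arg\min_{\boldsymbol\gamma\in\mathbb R^K}\ \tfrac12\|\widehat{\mathbf y}-\widehat{\mathbf H}\boldsymbol\gamma\|_2^2+\lambda\|\boldsymbol\gamma\|_1.\tag{2}$$

## 3 Limits of Recovery for PDE Identification

The main theorem is proved as follows. We start from a function with a residual of one sign. A correction in time moves almost all of the residual onto short intervals. On those intervals, a traveling wave cancels it through the mean of $(\partial_x^Pu)^2$. A much smaller residual of the same sign is left, and the step is repeated. Every correction vanishes at the observation times.

### 3.1 Model Assumptions

The statistical results use three conditions on a pair $(u,\boldsymbol\beta)$. Let $\mathcal S\neq\emptyset$ be the support of $\boldsymbol\beta$, and let $G_{jk}=\langle f_j(Ju),f_k(Ju)\rangle$.

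**Boundedness condition.**
$$\|\boldsymbol\beta\|_\infty\le L,\qquad\|Ju\|_\infty\le L,\qquad\sup_t\,[\partial_x^Pu(\cdot,t)]_\alpha\le L.\tag{A1}$$
For $\alpha=0$, this only bounds the coefficients and the features.

**Mutual incoherence condition.** For some $\mu\in(0,1]$,
$$\|\mathbf G_{\mathcal S^c\mathcal S}\mathbf G_{\mathcal S\mathcal S}^{-1}\|_\infty\le1-\mu.\tag{A2}$$

**Minimal eigenvalue condition.** For some $C_{\min}>0$,
$$\Lambda_{\min}(\mathbf G_{\mathcal S\mathcal S})\ge C_{\min}.\tag{A3}$$

The last two are the continuum forms of the conditions in [1]. We write $\mathcal U_\alpha=\mathcal U_\alpha(L,\mu,C_{\min})$ for the set of pairs in which $u$ is a classical solution of (1) and (A1)–(A3) hold.

### 3.2 The Main Result: Exact Matching of Snapshots

**Theorem 3.1.** *For each odd $P\ge3$ there is $c_P>0$ with the following property. Let an equation (1) and a function $\phi\in C^\infty(\Omega)$ satisfy*
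$$0<b\,d[\phi]\le c_P\min_\Omega a[\phi]^2\quad\text{on }\Omega.\tag{3}$$
*Let $\mathcal T\subset[0,1]$ be finite, and let $1\le r<\infty$ and $0<s<1/r$. Then (1) has a classical solution $u$ such that*

1. *$u(\cdot,t)=\phi(\cdot,t)$ for every $t\in\mathcal T$;*
2. *$\|Ju-J\phi\|_\infty\le26\,\|d[\phi]/b\|_\infty^{1/2}$;*
3. *$\partial_x^Pu\in L^r_tC^s_x$.*

*Proof.* See Appendix A. □

The bound in part 2 does not depend on $\mathcal T$. Thus more snapshots do not force larger features on the false explanation. Above the exponent in part 3, a conservation law intervenes.

**Theorem 3.2.** *Let $u$ be a classical solution of $u_t=c_0+c_1\partial_x^Pu+b(\partial_x^Pu)^2$ on $\Omega$. Suppose that $\partial_x^Pu\in L^r_tC^s_x$, where $1<r\le3$ and $1/r<s\le1$. Then $\int_{\mathbb T}(\partial_x^{(P+1)/2}u)^2\,dx$ is constant in time. Consequently, Theorem 3.1 is false for every such pair $(r,s)$.*

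*Proof.* See Appendix B. □

### 3.3 $\ell_\infty$ Error Bounds and Support Recovery

**Theorem 3.3.** *Let $P\ge3$ be odd.*

*(a) Let $0\le\alpha<1/12$, $\mu\le1/2$, $C_{\min}\le1/4$ and $L\ge L_0$, where $L_0$ depends only on $P$. There is $c=c(P,\alpha)>0$ such that, with*
$$\Delta_N=c\,N^{-\frac{2\alpha}{P(1-6\alpha)}},$$
*the following holds for every $N\geq1$. Two pairs in $\mathcal U_\alpha$ have identical snapshots at all times $n/N$ and different supports, and all their nonzero coefficients have magnitude at least $\Delta_N$. Hence, for every $M$, every $\sigma\ge0$ and every estimator $\widehat{\boldsymbol\beta}$,*
$$\sup_{\mathcal U_\alpha}\mathbb P\big[\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\ge\Delta_N/2\big]\ge\tfrac12 .$$
*On one of the two pairs, the estimated support is wrong with probability at least $1/2$.*

*(b) Let $0<\alpha\le1/2$ and $\varepsilon>0$, and fix any $L,\mu,C_{\min},\sigma$. Put*
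$$\rho=N^{-2\alpha/P}+M^{-\alpha/(2P+3)}.$$
*There are test functions $\psi_l$ and constants $C,C'$ such that, for $\lambda=C\rho$ and all large $M,N$, the following holds with probability at least $1-\varepsilon$, uniformly over $\mathcal U_\alpha$. The minimizer (2) is unique, its support is contained in $\mathcal S$, and $\|\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta\|_\infty\le C'\rho$. In particular, its signed support is correct if $\min_{j\in\mathcal S}|\beta_j|>C'\rho$.*

*Proof.* See Appendix C. □

At $\alpha=0$ the lower bound does not decay, while any $\alpha>0$ restores uniform consistency. For $0<\alpha<1/12$ and $M\ge N^6$, the optimal exponent lies between $2\alpha/P$ and $2\alpha/(P(1-6\alpha))$.

The latter exponent is below $1/9$. So the rate $N^{-2/7}$ of [1] cannot be extended to these classes by any method. This does not contradict [1], where smoother trajectories are assumed.

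## 4 Flexibility and PDE Identification

The sign in (3) is necessary, apart from the possibility of equality.

**Proposition 4.1.** *Let $\phi$ be smooth. Suppose that, for every $N$, a fixed equation (1) has a classical solution $u_N$ that equals $\phi$ at the times $n/N$, with $\sup_N\|Ju_N\|_\infty<\infty$. If $b=0$, then $d[\phi]=0$. If $b\neq0$, then $b\,d[\phi]\ge0$.*

*Proof.* The time derivatives are uniformly bounded, so $u_N\to\phi$ uniformly. By interpolation, the $x$-derivatives of order less than $P$ also converge uniformly. The functions $z_N=\partial_x^P(u_N-\phi)$ are bounded and tend weakly to zero. Since
$$\partial_t(u_N-\phi)=a[\phi]z_N+bz_N^2-d[\phi]+o(1),$$
we get $bz_N^2\to d[\phi]$ in distributions. □

Suppose that $\phi$ solves an equation with nonvanishing dispersion coefficient. The upper bound in (3) then holds for all nearby coefficient vectors. Among those with $b\ne0$, sufficiently many snapshots and a bound on the features exclude the equation if $b\,d[\phi]<0$ somewhere. They never exclude it if $b\,d[\phi]>0$ everywhere and the bound allows part 2 of Theorem 3.1. For such equations, the data test only a differential inequality.

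**Example 4.1.** Let $\phi$ be any smooth periodic solution of the KdV equation $u_t=-u_{xxx}-6uu_x$, and fix $C>\|\phi_{xxx}\|_\infty^2$. For the equation
$$u_t=-u_{xxx}-6uu_x+b\,(u_{xxx}^2-C),$$
we have $b\,d[\phi]=b^2(C-\phi_{xxx}^2)$ and $a[\phi]=-1+2b\phi_{xxx}$. Thus (3) holds for every small $b\ne0$, and each of these equations reproduces any finite set of KdV snapshots.

**Example 4.2.** Let $\phi$ be any smooth function, and consider
$$u_t=\Lambda\,\partial_x^Pu+(\partial_x^Pu)^2-\Lambda^{3/2}.$$
Here $d[\phi]=\Lambda^{3/2}+O(\Lambda)$ and $a[\phi]=\Lambda+O(1)$, so (3) holds for large $\Lambda$. In particular, this dispersive equation reproduces the snapshots of the heat solution $e^{-t}\sin x$.

**Example 4.3.** Let $\phi$ be a smooth solution of (1) with $b\ne0$ and $a[\phi]$ nowhere zero. Put $\phi_\epsilon=\phi+\epsilon b(e^{\Lambda t}-1)$. Then (3) holds for $\phi_\epsilon$ if $\Lambda$ is large and $\epsilon>0$ is then taken small. Theorem 3.1 with $\mathcal T=\{0,1\}$ gives a second classical solution with the initial value of $\phi$. For instance, $u_t=u_{xxx}+u_{xxx}^2$ has nonzero periodic classical solutions with zero initial data.

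## 5 Conclusion

For the quadratic dictionary of odd order $P\ge3$, incoherence and bounded features do not give uniformly consistent identification, even from exact snapshots. The cause is that classical solutions can create and remove oscillations between observation times. In $L^r_tC^s_x$ with $1<r\le3$, the construction works for $s<1/r$ and cannot be extended to $s>1/r$.

We have not treated even $P$, large residuals, or vanishing dispersion. The endpoint $s=1/r$ and the sharp exponent for $r>3$ remain open. The two exponents in Theorem 3.3 differ by the factor $1-6\alpha$.

## A Proof of Theorem 3.1

Let $0<a_0\le\min|a[\phi]|$. Replace each function $u(x,t)$ by $(b/a_0)\,u(x,t/a_0)$. The new equation is again of the form (1), on the time interval $[0,a_0]$. The quantities $b,a,d$ become $1,\ a/a_0,\ bd/a_0^2$. We may therefore assume
$$b=1,\qquad|a[\phi]|\ge1.\tag{4}$$
With $a_0=\min|a[\phi]|$, condition (3) becomes $0<d[\phi]\le c_P$.

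### A.1 Traveling Wave Profiles

**Lemma A.1.** *There are $R_0\in(0,1]$ and smooth functions $\nu(R)$ and $W(R,\theta)$, defined for $|R|\le R_0$ and $\theta\in\mathbb T$, with the following properties. We have $W(0,\cdot)=0$ and $1/2\le|\nu|\le2$. The function $Z=\partial_\theta^PW$ satisfies*
$$\nu\,\partial_\theta W=Z+Z^2-R^2,\qquad Z=\sqrt2R\cos\theta+O(R^2),\qquad|Z|\le2|R|.\tag{5}$$

*Proof.* Work in the Banach space of even, real, mean-zero functions $Y$ with $\sum_je^{|j|}|\widehat Y_j|<\infty$. Let $T$ be the Fourier multiplier $|j|^{1-P}$, and let a bar denote the mean. The system
$$Y-cTY+R\,(Y^2-\overline{Y^2})=0,\qquad\overline{Y^2}=1$$
has the solution $Y_0=\sqrt2\cos\theta$, $c=1$ at $R=0$. Its linearization there is
$$(\dot Y,\dot c)\mapsto\big((1-T)\dot Y-\dot c\,Y_0,\ 2\overline{Y_0\dot Y}\big).$$
This map is invertible, because $1-T$ vanishes on $\cos\theta$ and is boundedly invertible on the modes $|j|\ge2$. The implicit function theorem gives a smooth branch $(Y(R),c(R))$.

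Set $Z=RY$, let $W$ be its mean-zero $P$-th primitive, and put $\nu=(-1)^{(P-1)/2}c$. Then $\nu\,\partial_\theta W=cTZ=Z+Z^2-R^2$. The inequalities hold if $R_0$ is small. □

### A.2 Reduction of the Residual

Fix an integer $k\ge P$ and a number $B\ge2$. For a function on $\mathbb T\times I$ and a *scale* $\kappa\ge1$, put
$$\|g\|_\kappa=\max_{0\le j\le k}\kappa^{-j}\|\partial_x^jg\|_\infty.$$
This norm is nonincreasing in $\kappa$. It satisfies $\|gg'\|_\kappa\le2^k\|g\|_\kappa\|g'\|_\kappa$ and
$$[g(\cdot,t)]_s\le2\kappa^s\|g\|_\kappa.\tag{6}$$
We call $u\in C^\infty(\mathbb T\times I)$ *$(\delta,\kappa)$-admissible* on the compact interval $I$ if
$$|a[u]|\ge\tfrac12,\qquad\|Ju\|_\kappa\le B,\qquad d[u]\ge\delta/B,\qquad\|d[u]\|_\kappa\le2\delta.$$

**Lemma A.2.** *There is $E\ge1$, depending only on $P,k,B$ and a bound for the coefficients of $F$, with the following property. Let*
$$0<\delta'\le\frac{\delta}{4B},\qquad\sqrt\delta\le A\le\frac{R_0}{24},\tag{7}$$
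*and put $\varrho=\delta'/E$ and $h=\varrho/\delta$. Let $u$ be $(\delta,\kappa)$-admissible on $I$, with $|I|\kappa^P\ge h$. Put $\ell=\lceil\kappa\varrho^{-1/k}\rceil$.*

*Then $I$ has a finite partition into intervals $I'$ of two types: quiet ones, with scale $\kappa'=\ell$, and active ones, with scale $\kappa'=E\ell/\varrho$. There is a continuous function $w$ on $\mathbb T\times I$, smooth on each $\mathbb T\times I'$ and zero at the endpoints of $I$, such that:*

*(a) The active intervals have total length at most $\delta A^{-2}|I|$, and every $I'$ satisfies $|I'|(\kappa')^P\ge h/8$.*

*(b) On every $I'$, $\ \|d[u+w]-\delta'\|_{\kappa'}\le\delta'/2$.*

*(c) On every $I'$, $\ \|Jw\|_{\kappa'}\le13A$ and $|a[u+w]-a[u]|\le25A$. On quiet intervals, $\|Jw\|_{\kappa'}\le\delta'$.*

*Proof.* The constants $C$ below depend only on $P,k,B$ and the coefficient bound. We take $E$ large compared with them, so that $C\varrho\le\delta'/2$. We write $g=O_\kappa(\epsilon)$ for $\|g\|_\kappa\le C\epsilon$. The frequency of the new wave will be $\xi=\ell/\varrho$.

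*Step 1: smoothing.* Mollify $a[u]$ and $d[u]$ in $x$ at length $1/\ell$, using a smooth compactly supported kernel of mass one whose moments of orders $1,\dots,k$ vanish. Call the results $\tilde a$ and $\tilde d$. Since $(\kappa/\ell)^k\le\varrho$, Taylor's formula gives
$$\tilde a-a[u]=O_\ell(\varrho),\qquad\tilde d-d[u]=O_\ell(\varrho).\tag{8}$$
Hence $|\tilde a|\ge1/4$ and $\delta/(2B)\le\tilde d-\delta'\le2\delta$. For every $j\ge0$,
$$|\partial_x^j\tilde d|\le C_j\delta\ell^j,\qquad|\partial_x^j\tilde a|\le C_j\ell^j,\qquad|\partial_t\partial_x^j\tilde a|\le C_j\ell^{P+j}.\tag{9}$$
For the last bound, note that $a[u]$ is affine in $Ju$. So $\partial_ta[u]$ is a linear combination of the functions $\partial_x^p(F(Ju)+d[u])$ with $p\le P\le k$, and each is at most $C\kappa^P$.

*Step 2: concentration in time.* Divide $I$ into equal slabs of length $\tau$ with $h/2\le\tau\ell^P\le h$. Each slab $Q=[t_0,t_0+\tau]$ begins with two consecutive active intervals $Q_1,Q_2$, each of length
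$$\tau_*=\frac{\tau\delta}{4A^2}\le\frac\tau4 .$$
The rest of $Q$ is one quiet interval. We have
$$\tau_*\ell^P\le1,\qquad\tau_*\xi^P\ge\frac{\delta h}{8A^2}\,\varrho^{-P}\ge\frac{\varrho^{1-P}}8 .\tag{10}$$
These choices give (a).

Choose $\chi_i\in C_c^\infty(Q_i)$ with $\int\chi_i^2=1$, $|\chi_i|\le2\tau_*^{-1/2}$ and $|\chi_i'|\le C\tau_*^{-3/2}$. Fix $\zeta_1,\zeta_2\in C^\infty(\mathbb T)$, each supported in a proper arc, with $\zeta_1^2+\zeta_2^2=1$. On $Q$ define
$$D(x)=\int_Q(\tilde d-\delta')\,dt,\qquad g_i=\chi_i(t)\,\zeta_i(\ell x)\sqrt{D(x)},$$
$$v=\int_{t_0}^t(\delta'-\tilde d+g_1^2+g_2^2)\,dt'.$$
Then $\tau\delta/(2B)\le D\le2\tau\delta$ and $|g_i|\le6A$. The function $v$ vanishes at both ends of $Q$. By (9),
$$|\partial_x^jv|\le C_j\tau\delta\ell^j\le C_j\varrho\,\ell^{j-P},$$
so $Jv=O_\ell(\varrho)$. Together with (8), this gives
$$d[u+v]=\delta'+g_1^2+g_2^2+O_\ell(\varrho),\qquad a[u+v]=\tilde a+O_\ell(\varrho).\tag{11}$$
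On the quiet interval we take $w=v$. There $g_1=g_2=0$, so (b) and (c) hold.

*Step 3: the wave.* On $Q_i$ put
$$R=g_i/\tilde a,\qquad \omega=(\nu(R)\tilde a)^{-1/P},\qquad V(x,t,\theta)=\nu(R)\,\tilde a^2\,W(R,\theta).$$
These are well defined because $|R|\le24A\le R_0$ and $P$ is odd.

Call a function $g(x,t,\theta)$ *slow of size $S$* if, for all $j,l\ge0$,
$$|\partial_x^j\partial_\theta^lg|+\tau_*|\partial_t\partial_x^j\partial_\theta^lg|\le C_{j,l}\,S\,\ell^j.$$
By (9), (10) and the bounds on $D$, the functions $\tilde a$ and $\omega$ are slow of size $1$, and $R$ is slow of size $A$. Since $W(0,\cdot)=0$, the function $V$ is also slow of size $A$.

The support of $\zeta_i(\ell x)$ lies in $\ell$ disjoint arcs of length less than $2\pi/\ell$. On an arc with left endpoint $x_0$, set
$$\Theta(x,t)=\xi^Pt+\xi\int_{x_0}^x\omega(x',t)\,dx',\qquad y=\xi^{-P}V(x,t,\Theta).$$
Set $y=0$ off these arcs. Since $V$ vanishes wherever $g_i$ does, $y$ is smooth and vanishes near the endpoints of $Q_i$. We take $w=v+y$.

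A slow function of size $S$, evaluated at $\theta=\Theta$, is $O_\xi(S)$. Since $\Theta_x=\xi\omega$, the chain rule gives
$$\partial_x^py=\xi^{p-P}\big(\omega^p\,\partial_\theta^pV+O_\xi(A\ell/\xi)\big).$$
As $1/\xi\le\ell/\xi=\varrho$, it follows that
$$\partial_x^Py=\tilde a\,Z(R,\Theta)+O_\xi(\varrho),\qquad\partial_x^py=O_\xi(\varrho)\quad(p<P).\tag{12}$$

The arcs have length $O(1/\ell)$, so $\Theta_t-\xi^P=O_\ell(\xi/(\ell\tau_*))$ on each of them. By (10) and $P\ge3$,
$$\xi^{-P}\,\frac{\xi}{\ell\tau_*}\le8\varrho^{P-2}\le8\varrho.$$
The term $\xi^{-P}\partial_tV$ is smaller still. Therefore
$$y_t=\tilde a^2\,\nu(R)\,\partial_\theta W(R,\Theta)+O_\xi(\varrho).\tag{13}$$

*Step 4: the new residual.* Expand $F$ at $J(u+v)$. By (12), every term containing a factor $\partial_x^py$ with $p<P$ is $O_\xi(\varrho)$. Using (11)–(13), and then (5), we obtain on $Q_i$
$$\begin{aligned}d[u+v+y]&=\delta'+g_i^2+y_t-\tilde a\,\partial_x^Py-(\partial_x^Py)^2+O_\xi(\varrho)\\&=\delta'+\tilde a^2\big(R^2+\nu\,\partial_\theta W-Z-Z^2\big)+O_\xi(\varrho)=\delta'+O_\xi(\varrho).\end{aligned}$$
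This proves (b).

Finally, $|\tilde aZ|\le2|g_i|\le12A$. So $\|Jw\|_\infty\le12A+C\varrho$, and $a$ changes by at most $24A+C\varrho$. For $1\le j\le k$ we have $(E\xi)^{-j}\|\partial_x^jJw\|_\infty\le CA/E\le A$. This proves (c). □

### A.3 The Iteration

Let $\delta_q\to0$ and $A_q$, $q\geq0$, be sequences such that each triple $(\delta_q,\delta_{q+1},A_q)$ satisfies (7) and $\sum_qA_q\le1/50$. Put $h_q=\delta_{q+1}/(E\delta_q)$.

Start with a finite partition of the time interval and with $u_0=\phi$ satisfying (4). Suppose that $\phi$ is $(\delta_0,\kappa_0)$-admissible, that $\|J\phi\|_{\kappa_0}\le B-1$, and that each initial interval has $|I|\kappa_0^P\ge h_0$.

At step $q$, apply Lemma A.2 on every interval of the current partition, with the scale of that interval. This gives $u_{q+1}=u_q+w_q$, a finer partition, and a piecewise constant scale $\kappa_{q+1}(t)$.

By (c), the total change in $a$ is at most $1/2$, and the total increase in $\|Ju_q\|_{\kappa_q}$ is less than $1$. Together with (b), this preserves admissibility. By (a), the length condition is preserved whenever $h_{q+1}\le h_q/8$. It can also be restored by enlarging the scales, which does not affect admissibility.

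The functions $Ju_q$ are continuous and converge uniformly to $Ju$ for some $u$, with
$$\|Ju-J\phi\|_\infty\le13\sum_qA_q.\tag{14}$$
Since $|d[u_q]|\le2\delta_q$, we may pass to the limit in
$$u_q(x,t)-u_q(x,0)=\int_0^t\big(F(Ju_q)+d[u_q]\big)\,dt'.$$
Thus $u$ is a classical solution. It equals $\phi$ at all endpoints of the initial partition.

### A.4 Final Step of the Proof

Take $c_P=(R_0/100)^2$, and set
$$\gamma=rs<1,\qquad\eta=(1-\gamma)/8,\qquad k\ge\max\{P,4/\eta^2\}.$$
Let $\delta_0=\max d[\phi]$ and $A_0=\sqrt{\delta_0}$. Choose $B\ge\max\{\delta_0/\min d[\phi],\ \|J\phi\|_\infty+2\}$. This fixes $E$.

For $q\ge1$ put
$$\delta_{q+1}=\delta_q^{1+\eta},\qquad A_q=\delta_q^\eta.$$
Choose $\delta_1$ so small that (7) holds at every step and
$$\sum_{q\ge1}A_q\le A_0,\qquad E^2\le\delta_1^{-\eta},\qquad\delta_1^{\eta^2}\le1/16 .$$

Use the partition generated by the observation times. All initial requirements of Section A.3 hold for large $\kappa_0$. After step $0$, enlarge the scales once to restore the length condition. For $q\ge1$ we have $h_{q+1}/h_q=\delta_q^{\eta^2}\le1/8$, so no further enlargement is needed. Parts 1 and 2 of the theorem follow from Section A.3 and (14), after undoing the normalization.

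For part 3, let $m_q=\int\kappa_q(t)^\gamma\,dt$. At a step $q\ge1$ we have $E/\varrho\le\delta_q^{-1-2\eta}$, and hence
$$\frac\ell\kappa\le2\delta_q^{-2/k}\le\tfrac12\delta_q^{-\eta^2},\qquad\frac{\delta_q}{A_q^2}\Big(\frac E\varrho\Big)^\gamma\le\delta_q^{1-\gamma-4\eta}=\delta_q^{4\eta}.\tag{15}$$
By (a) and (15),
$$m_{q+1}\le\tfrac12\delta_q^{-\eta^2}(1+\delta_q^{4\eta})\,m_q\le\delta_q^{-\eta^2}m_q.$$
Thus $\delta_q^\eta m_q$ is nonincreasing, and $m_q\le m_1\delta_q^{-\eta}$.

By (6) and (c), the quantity $[\partial_x^Pw_q(\cdot,t)]_s^r$ is at most $(E\ell/\varrho)^\gamma$ on active intervals. It is at most $2\delta_{q+1}\ell^\gamma$ on quiet intervals. Using (a) and (15) again,
$$\int[\partial_x^Pw_q(\cdot,t)]_s^r\,dt\le\tfrac12\delta_q^{-\eta^2}\big(\delta_q^{4\eta}+2\delta_{q+1}\big)m_q\le m_1\delta_q^{2\eta}.$$
The $r$-th roots of these bounds are summable, and $u_1$ is piecewise smooth. Minkowski's inequality gives part 3. □

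## B Proof of Theorem 3.2

Let $z=\partial_x^Pu$ and $m=(P+1)/2$. A subscript $\epsilon$ denotes convolution in $x$ with a standard even mollifier supported in $[-\epsilon,\epsilon]$. Since $\int g(z_\epsilon)\,\partial_xz_\epsilon\,dx=0$ for every polynomial $g$,
$$\frac12\frac d{dt}\int(\partial_x^mu_\epsilon)^2dx=(-1)^m\int\partial_xz_\epsilon\,(u_t)_\epsilon\,dx=(-1)^mb\int\partial_xz_\epsilon\,\big((z^2)_\epsilon-z_\epsilon^2\big)\,dx.$$

Let $e(t)=\sup_{|x-y|\le\epsilon}|z(x,t)-z(y,t)|$. Then $|\partial_xz_\epsilon|\le Ce/\epsilon$ and $0\le(z^2)_\epsilon-z_\epsilon^2\le e^2$. The absolute value of the right side is therefore at most
$$Ce^3/\epsilon\le C\|z\|_\infty^{3-r}\,[z(\cdot,t)]_s^r\,\epsilon^{rs-1}.$$
Integrating in time and letting $\epsilon\to0$ proves conservation.

In Example 4.2, the function $\phi=e^{-t}\sin x$ satisfies (3) for an equation of the present form. The integral $\int(\partial_x^m\phi)^2dx$ differs at $t=0$ and $t=1$. So no solution with the stated regularity matches both snapshots. □

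## C Proof of Theorem 3.3

### C.1 The Lower Bound

For a large integer $j$, put
$$\phi(x,t)=\frac{2t}j+2j^{1-P}\,W\big(1/j,\ jx+\nu(1/j)j^Pt\big).$$
Then $\partial_x^P\phi=2jZ$. By (5), $\phi$ solves
$$u_t=\partial_x^Pu+\frac1{2j}(\partial_x^Pu)^2,\tag{16}$$
and $a[\phi]=1+2Z\ge1/2$. Let $\mathcal S_0$ be the support of (16), and let $\mathcal S_1$ be obtained by adding the constant feature.

As $j\to\infty$, the features outside $\mathcal S_1$ tend to zero uniformly. The Gram matrix of $\mathcal S_1$ tends to that of $(1,\ 2\sqrt2\cos\theta,\ 8\cos^2\theta)$, which is
$$\begin{pmatrix}1&0&4\\0&4&0\\4&0&24\end{pmatrix}.$$
Its least eigenvalue is $(25-\sqrt{593})/2>1/4$. The left side of (A2) tends to $1/6$ for $\mathcal S_0$ and to $0$ for $\mathcal S_1$.

Fix a large $j$. Then (A2) and (A3) hold for both supports, with $\mu=1/2$ and $C_{\min}=1/4$, at every $u$ for which $\|Ju-J\phi\|_\infty$ is sufficiently small. Choose $L_0$ so that $\phi$ and the coefficients of (16) satisfy (A1) with constant $L_0-1$ for all $\alpha\in[0,1]$.

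The second equation is
$$u_t=\partial_x^Pu+\frac1{2j}(\partial_x^Pu)^2-\Delta_N.\tag{17}$$
For this equation, the residual of $\phi$ is the constant $\Delta_N$. Normalize as in (4) with $a_0=1/2$, so that the residual becomes $\delta_0=2\Delta_N/j$. Run the iteration of Section A.3 on the partition into $N$ equal intervals, with
$$k=P,\qquad\kappa_0=N^{1/P},\qquad\delta_{q+1}=\delta_q^2,\qquad A_q=\sqrt{\delta_q}.$$
The constants $B$ and $E$ can be chosen independently of $N$ and of $c\le1$. For small $c$, all requirements hold, including $h_0\le1/2$ and $h_{q+1}\le h_q/8$.

Also for small $c$, step $q$ multiplies a scale by at most
$$2E\varrho^{-1-1/P}\le2E^{7/3}\delta_q^{-8/3}\le\delta_q^{-3}.$$
Therefore $\kappa_{q+1}\le N^{1/P}\delta_0^3\delta_q^{-6}$. By (6) and Lemma A.2(c), the resulting solution $u$ of (17) satisfies
$$\sup_t\,[\partial_x^P(u-\phi)(\cdot,t)]_\alpha\le CN^{\alpha/P}\delta_0^{3\alpha}\sum_q\delta_q^{1/2-6\alpha}\le C_\alpha N^{\alpha/P}\Delta_N^{(1-6\alpha)/2}=C_\alpha c^{(1-6\alpha)/2}.$$
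The series converges because $\alpha<1/12$. By (14), we also have $\|Ju-J\phi\|_\infty\le C\sqrt c$.

For small $c$, both $\phi$ with (16) and $u$ with (17) thus belong to $\mathcal U_\alpha$. They agree at every time $n/N$, so their data have the same law. Their supports differ, and their coefficient vectors are $\Delta_N$ apart. Both probability bounds follow. □

### C.2 Regularity in Time

**Lemma C.1.** *Let $0<\alpha\le1/2$. The features are uniformly bounded and equicontinuous over $\mathcal U_\alpha$. For each $\psi\in C^\infty(\Omega)$ and each $j$, the function $t\mapsto\int\psi f_j(Ju)\,dx$ is Hölder continuous with exponent $2\alpha/P$, uniformly over $\mathcal U_\alpha$.*

*Proof.* By (1) and (A1), $u_t$ is bounded in $C^\alpha_x$. Given $t\neq t'$, mollify in $x$ at length $\epsilon=|t-t'|^{1/P}$.

For $p<P$ we have $|\partial_x^p(u-u_\epsilon)|\le C\epsilon$ and $|\partial_t\partial_x^pu_\epsilon|\le C\epsilon^{-p}$. So $\partial_x^pu$ changes by at most $C\epsilon$ between $t$ and $t'$. For $z=\partial_x^Pu$, the corresponding bounds are $C\epsilon^\alpha$ and $C\epsilon^{\alpha-P}$, so $z$ changes by at most $C\epsilon^\alpha$. This proves equicontinuity.

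For every feature other than $z^2$, at most one integration by parts expresses $\int\psi f_j\,dx$ through derivatives of order less than $P$. That integral therefore changes by at most $C\epsilon\le C\epsilon^{2\alpha}$.

For $z^2$, we have
$$\int\psi(z^2-z_\epsilon^2)=\int(\psi-\psi_\epsilon)z^2+\int\psi\big((z^2)_\epsilon-z_\epsilon^2\big)=O(\epsilon^{2\alpha}),$$
$$\frac d{dt}\int\psi z_\epsilon^2=\int\psi_tz_\epsilon^2-2\int\partial_x(\psi z_\epsilon)\,\partial_x^{P-1}(u_t)_\epsilon=O(\epsilon^{2\alpha-P}).$$
Since $|t-t'|=\epsilon^P$, the change is again $O(\epsilon^{2\alpha})$. □

### C.3 The Upper Bound

Put $H_{lj}=\langle\psi_l,f_j(Ju)\rangle$ and $y_l=-\langle\partial_t\psi_l,u\rangle$. Then $\mathbf y=\mathbf H\boldsymbol\beta$.

By Lemma C.1, the features form a precompact subset of $L^2(\Omega)$. We can therefore choose the $\psi_l$ so that $\mathbf H^T\mathbf H$ is as close to $\mathbf G$ as we wish, uniformly over $\mathcal U_\alpha$. Choose them so that every symmetric matrix in a fixed neighborhood of $\mathbf H^T\mathbf H$ satisfies (A2) and (A3) with constants $\mu/2$ and $C_{\min}/2$.

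For $p\le P$, the pointwise error of $\partial_x^p\widehat u_n$ has three parts:

- a smoothing bias of order $w^\alpha$;
- a quadrature error of order $w^{-P-1}/M$;
- a variance of order $w^{-2P-1}/M=w^2$.

Its mean square is thus $O(w^{2\alpha})$, and each estimated feature has mean absolute error $O(w^\alpha)$. By Lemma C.1, the Riemann sums in time contribute $O(N^{-2\alpha/P})$.

By Markov's inequality, with probability at least $1-\varepsilon$, all entries of $\widehat{\mathbf H}-\mathbf H$ and $\widehat{\mathbf y}-\mathbf y$ are $O(\rho)$. On this event, for large $M$ and $N$, the matrix $\widehat{\mathbf G}=\widehat{\mathbf H}^T\widehat{\mathbf H}$ lies in the neighborhood above. Moreover, $\mathbf e=\widehat{\mathbf H}^T(\widehat{\mathbf y}-\widehat{\mathbf H}\boldsymbol\beta)$ satisfies $\|\mathbf e\|_\infty<\mu\lambda/4$ if $\lambda=C\rho$ with $C$ large.

We finish with the primal–dual witness construction [17]. Let $\check{\boldsymbol\beta}$ minimize (2) among vectors supported in $\mathcal S$. For a subgradient $\mathbf z_{\mathcal S}$ with $\|\mathbf z_{\mathcal S}\|_\infty\le1$,
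$$\check{\boldsymbol\beta}_{\mathcal S}-\boldsymbol\beta_{\mathcal S}=\widehat{\mathbf G}_{\mathcal S\mathcal S}^{-1}(\mathbf e_{\mathcal S}-\lambda\mathbf z_{\mathcal S}).$$
This has $\ell_\infty$-norm at most $4\sqrt K\lambda/C_{\min}$. On $\mathcal S^c$, the gradient of the quadratic loss at $\check{\boldsymbol\beta}$ has norm
$$\big\|\mathbf e_{\mathcal S^c}-\widehat{\mathbf G}_{\mathcal S^c\mathcal S}\widehat{\mathbf G}_{\mathcal S\mathcal S}^{-1}(\mathbf e_{\mathcal S}-\lambda\mathbf z_{\mathcal S})\big\|_\infty\le2\|\mathbf e\|_\infty+(1-\mu/2)\lambda<\lambda.$$
Strict dual feasibility and the invertibility of $\widehat{\mathbf G}_{\mathcal S\mathcal S}$ show that $\check{\boldsymbol\beta}$ is the unique minimizer of (2). □
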